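# Dispatchable Regions in Three-Phase Radial Networks Can Take Any Shape: Mutual Coupling and a Dichotomy for Exact SDP Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single-phase radial network built from one type of line, the semidefinite program (SDP) relaxation gives the dispatchable region exactly if there are no upper voltage limits, or if there are no lower injection limits (load over-satisfaction). We prove that both guarantees fail in three-phase networks, even when the mutual coupling between phases is arbitrarily weak. First, with a standard overhead line and only the lower voltage limit 0.95 p.u., every finite union of grid cubes, in any dimension, is exactly the dispatchable region of a radial network. Membership is strongly NP-hard, and certifying a box of renewable outputs is $\Pi_2^p$-hard. Second, under load over-satisfaction and a voltage-drop assumption, there is a dichotomy. The relaxation is always exact for uncoupled lines, while any nonzero mutual impedance makes feasibility NP-hard and lets the region approximate every upper set. Third, for a class of inductive lines, NP-hardness persists when both families of limits are removed.

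## Nomenclature

| Symbol | Meaning |
|---|---|
| $z$, $Z$ | Impedance matrix per unit length, and its rotated form |
| $t_{jk}$ | Weight (inverse length) of line $(j,k)$ |
| $V_j$, $J_j$, $s_j$ | Voltage, injected current and controllable power at bus $j$ |
| $u$ | Outputs of the $d$ renewable generators |
| $\mathcal U$, $\mathcal U'$ | Dispatchable region and its SDP relaxation |
| $\circ$, $^*$, $\lvert V\rvert$ | Entrywise product, conjugate and modulus |
| $\mathbf 1$, $\lVert\cdot\rVert$ | All-ones vector and maximum norm |

## I. Introduction

The dispatchable region [1] is the set of renewable outputs that a network can absorb within its operating limits. A do-not-exceed limit [2] is a box inside this region. Under alternating current power flow, both are usually computed through convex approximations [3], [4].

For single-phase radial networks, two exactness theorems support this practice; see the survey [5]. The conic relaxations are exact when loads may be over-satisfied [6]–[8]. They are also exact when upper voltage limits are absent, under a mild condition on the lines [9]; a related convexity theorem is in [10].

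Actual feeders have three coupled phases. Gan and Low [11] found the three-phase SDP to be numerically exact on standard test feeders. Zhou, Chen and Low [12] noted that the single-phase proofs do not apply, because the equivalent circuit is meshed, and proposed a condition that requires critical buses to be non-adjacent. Fang, Chen and Zhao [4], whose model we use, bound the three-phase region between an outer polytope and an inner set defined by a loss-penalized SDP. Recent work on single-phase exactness still lists the unbalanced case as undeveloped [13]. To our knowledge, it has not been settled whether the two single-phase theorems extend to coupled phases, or how irregular the true region can be.

Known negative results do not answer these questions. The NP-hardness proof for trees [14] and the inexactness examples of [15] use both upper voltage limits and lower injection limits. The strong NP-hardness proof in [16] uses meshed networks. Disconnected feasible sets and holes have been observed in particular small networks [17], [18].

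This paper makes three contributions.

1. *Universality without upper voltage limits (Theorem 1, Corollary 1).* Every finite union of grid cubes is a dispatchable region. The reason is that lower voltage limits on two idle phases can fix the complex voltage of the third.
2. *A dichotomy under load over-satisfaction (Theorem 2).* In a class containing all weakly coupled lines and the usual transposed lines, the relaxation is always exact if and only if the mutual impedances vanish. Otherwise feasibility is NP-hard.
3. *Hardness under both conditions (Theorem 3).* Feasibility can be NP-hard when the only constraints are minimum net demands and minimum voltages.

The encoding of a subset-sum problem on the leaves of a star follows [14]. Realizing prescribed sets through a system of gadgets is in the spirit of the universality theorems for linkages [19].

Section II gives the model. Sections III and IV treat the two conditions. Section V checks the assumptions on a standard line, and Section VI concludes.

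## II. Dispatchable Region and Relaxation

### A. Power Network Model

The network is a tree on buses $0,\dots,N$ with slack bus $0$, phases $a,b,c$, wye connections and no shunts. A *line type* is a matrix $z=R+\mathrm iX$, where $R,X\in\mathbb R^{3\times3}$ are symmetric positive definite. In a *network of type $z$*, line $(j,k)$ has admittance $t_{jk}z^{-1}$ with $t_{jk}>0$. Allowing only one line type strengthens our negative results.

The slack voltage is $V_{\rm ref}=(1,e^{2\pi\mathrm i/3},e^{-2\pi\mathrm i/3})$. We divide all voltages and currents entrywise by $V_{\rm ref}$. Then $V_0=\mathbf 1$, and $z$ is replaced by
$$Z^{\phi\psi}=z^{\phi\psi}\,V_{\rm ref}^\psi/V_{\rm ref}^\phi .$$
Both $Z$ and $Z^{-1}$ have positive definite Hermitian parts. We write $Z^{\cdot\psi}$ for column $\psi$. The power flow equations are
$$J_j=Z^{-1}\sum_{k\sim j}t_{jk}(V_j-V_k),\qquad s_j+u_j=V_j\circ J_j^*, \tag{1}$$
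where $u_j$ is the renewable active power at bus $j$. Each renewable generator occupies one phase of one bus.

Let $T_j=\sum_k t_{jk}$, and let $U_j=\sum_k t_{jk}V_k/T_j$ be the average voltage of the neighbors. Then (1) reads
$$s_j+u_j=-T_j\,\ell(V_j,U_j),\qquad \ell(V,U):=V\circ\big(Z^{-1}(U-V)\big)^*. \tag{2}$$
Thus $\ell$ is the net load per unit weight. Every bus $j\ge1$ has limits
$$\underline s_j\le s_j\le\overline s_j,\qquad 0<\underline V_j\le|V_j|\le\overline V_j. \tag{3}$$
Inequalities between complex vectors apply to the real and imaginary parts of every entry. Multiplying all weights and powers by the same positive number does not change the voltages.

### B. SDP Relaxation and the Uncoupled Case

We give each renewable generator capacity one.

**Definition 1.** The dispatchable region $\mathcal U$ is the set of $u\in[0,1]^d$ for which (1) and (3) have a solution.

After the voltage limits are squared, the constraints are linear in $\mathbf W=VV^{\sf H}$. Allowing any $\mathbf W\succeq0$ with the prescribed slack block gives a convex set $\mathcal U'\supseteq\mathcal U$ [4]. We study two conditions.

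- **Condition V:** there are no upper voltage limits.
- **Condition S:** there are no lower injection limits.

The following baseline is essentially known [7]–[10]. We include a proof for the present model.

**Proposition 1.** If $z$ is diagonal and Condition V or S holds, then $\mathcal U=\mathcal U'$.

*Proof.* The phases separate. Consider one phase, with impedance $\zeta$, and a feasible $\mathbf W$ with diagonal $v$. For $v'\ge v$ with $v'_0=1$, put
$$f_j(v')=\sum_{k\sim j} t_{jk}\Big(v'_j-\sqrt{v'_jv'_k-(\operatorname{Im}W_{jk})^2}\Big),\qquad h_j=\sum_{k\sim j} t_{jk}(v_j-\operatorname{Re}W_{jk}).$$
On a tree there are voltages with $|V_j|^2=v'_j$ such that $\operatorname{Im}V_jV_k^*=\operatorname{Im}W_{jk}$ and $\operatorname{Re}V_jV_k^*\ge0$ on every line. Their injections differ from those of $\mathbf W$ by $(f_j(v')-h_j)/\zeta^*$. Since $f_j(v)\le h_j$ and $1/\zeta^*\ge0$, the choice $v'=v$ is feasible under Condition S.

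Under Condition V, maximize $\sum_j v'_j$ subject to $f_j(v')\le h_j$ for $j\ge1$. The feasible set is compact because
$$\sum_{j\ge1}f_j(v')\ge\sum_{\text{lines}}t_{jk}\big(\sqrt{v'_j}-\sqrt{v'_k}\big)^2-T_0.$$
If $f_j(v')<h_j$ at the maximum, we could raise $v'_j$ without increasing any other $f_k$. Hence all injections equal those of $\mathbf W$. ∎

Constants in $O(\cdot)$ depend only on $z$ and, in Section III, on the voltage limit. In complexity statements $z$ is fixed, with $R$ and $X$ rational.

## III. Networks Without Upper Voltage Limits

### A. Preliminaries

**Assumption 1.** We have $|z^{\phi\psi}|<|z^{\psi\psi}|$ for $\phi\ne\psi$. For some phase, which we call $a$, the origin is interior to the triangle with vertices $Z^{aa},Z^{ba},Z^{ca}$.

The triangle condition holds if $z^{ba}$ and $z^{ca}$ are nonzero and their angles differ from that of $z^{aa}$ by less than $30^\circ$. Their magnitudes may be arbitrarily small.

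**Lemma 1.** Under Assumption 1, suppose $|V|\ge\mathbf 1$ and $V-\mathbf 1=\xi Z^{\cdot a}+e$ with $\xi\in\mathbb C$. Then $\|V-\mathbf 1\|=O(\|V-\mathbf 1\|^2+\|e\|)$.

*Proof.* Every phase satisfies $\operatorname{Re}(V^\phi-1)\ge-\|V-\mathbf 1\|^2/2$. By the triangle condition, some phase satisfies $\operatorname{Re}(\xi Z^{\phi a})\le-c_0|\xi|$, with $c_0>0$ depending only on $z$. These two inequalities bound $|\xi|$ as required. ∎

**Definition 2.** A *tree program* has real variables $x_m$ and two kinds of constraints:

- *linear constraints* $\alpha\le\sum_m c_mx_m\le\beta$ or $\alpha\le\sum_m c_mx_m-u_i\le\beta$;
- *gap constraints* $|x_m|\ge1$.

Each parameter $u_i\in[0,1]$ occurs exactly once, and the incidence graph of variables and constraints is a tree. The program has *size* $H$ if $H\ge2$ bounds the number of vertices of this tree, all $|\alpha|,|\beta|$, all nonzero $|c_m|$ and their reciprocals, and all $|x_m|$ in every solution.

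We may assume that all coefficients are positive, since an occurrence of $-x$ can be replaced by a new variable $x'$ with $x+x'=0$.

Fix a rational $\rho\in(1/2,1)$, for example $0.95$. A *$\rho$-network* has lower voltage limit $\rho$ on every phase of every bus and no upper voltage limits.

**Lemma 2.** Under Assumption 1, every tree program has an associated $\rho$-network of type $z$ whose dispatchable region is the set of $u$ for which the program is solvable. All feasible voltage magnitudes are less than $2-\rho$. Each weight and limit is obtained from the program's data and an integer $k=O(H^6)$ by a bounded number of arithmetic operations.

*Proof.* The lower half of the circle $Q=X^{aa}(P^2+Q^2)$ is the graph of an even function $Q=\kappa(P)$ that increases strictly with $|P|$. Let $k$ be an integer near a large constant multiple of $H^6$, and put
$$\tau=\frac1k,\qquad \varepsilon=\frac{k}{X^{aa}(k^2+1)},\qquad\text{so that }\kappa(\varepsilon)=\frac{\varepsilon}{k}.$$
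We build a network in which the renewables inject $\varepsilon u$. Dividing all weights and powers by $\varepsilon$ then gives the lemma.

*Construction.* The *core* has one bus for each variable and one bus, called a *hub*, for each constraint. Each incidence becomes a line of weight $c_m$, or of weight $1$ for a gap constraint. One hub is joined to the slack bus with weight $1$.

Core injections vanish on phases $b$ and $c$. On phase $a$, the injection $s=p+\mathrm iq$ satisfies $|p|,|q|\le2\varepsilon H^3$, and also:

- $q=0$ at a variable bus;
- $\varepsilon\alpha\le p\le\varepsilon\beta$ at a linear hub, which hosts the renewable $\varepsilon u_i$ on phase $a$ if $u_i$ occurs in its constraint;
- $q\ge\kappa(\varepsilon)$ at a gap hub.

For each hub $h$ and phase $\phi$, attach a *probe* leaf with weight $\tau$. It has the fixed load $\tau\rho(1-\rho)/(z^{\phi\phi})^*$ on phase $\phi$ and zero injection on the other phases. To supply the probe, shift both phase-$\phi$ injection limits of $h$ by $\tau(1-\rho)/(z^{\phi\phi})^*$.

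*Step 1: the probes raise the voltage limit at hubs to one.* Consider a feasible point. Voltages are nonzero, so a probe draws current only on its loaded phase $\phi$. If its voltage on that phase is $E$, then (1) gives
$$V_h^\phi=E\Big(1+\frac{\rho(1-\rho)}{|E|^2}\Big).$$
The function $y+\rho(1-\rho)/y$ equals $1$ at $y=\rho$ and has derivative at least $(2\rho-1)/\rho$ for $y\ge\rho$. Hence $|V_h|\ge\mathbf 1$ and $|E|-\rho=O(\eta)$, where $\eta=\max_h\|V_h-\mathbf 1\|$. The power sent to the probe is its load times $1+\rho(1-\rho)/|E|^2$. This equals the shift up to $O(\tau\eta)$.

*Step 2: every hub has voltage exactly $\mathbf 1$.* Let $J'_l$ be the current that bus $l$ injects into lines other than probe lines. By Step 1, it is $O(\tau\eta)$ on phases $b,c$ and $O(\varepsilon H^3+\tau\eta)$ on phase $a$. In the core,
$$V_j-\mathbf 1=\sum_l G_{jl}ZJ'_l,$$
where $G_{jl}\le H^2$ is the length shared by the paths from $j$ and $l$ to the slack bus. Since $\tau H^3$ is small, $\eta$ and all core voltage deviations are $O(\varepsilon H^6)$. Moreover,
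$$V_h-\mathbf 1=\xi_hZ^{\cdot a}+O(\tau H^3\eta)$$
for some $\xi_h\in\mathbb C$. Lemma 1, at a hub attaining the maximum, gives $\eta\le O(\varepsilon H^6+\tau H^3)\,\eta$. By the choice of $k$, this forces $\eta=0$.

*Step 3: the network solves the program.* Each probe now has voltage $\mathbf 1-(1-\rho)Z^{\cdot\phi}/z^{\phi\phi}$. Its magnitudes lie in $[\rho,2-\rho)$ by Assumption 1. Variable bus $m$ has voltage $\mathbf 1-Z^{\cdot a}S_m^*$ for a small number $S_m=P_m+\mathrm iQ_m$. An adjacent hub sends power $c_mS_m$ toward it, and bus $m$ injects
$$-T_m\big(S_m-z^{aa}|S_m|^2\big).$$
The limit $q=0$ therefore says that $Q_m=\kappa(P_m)$. With $x_m=P_m/\varepsilon$, the hub limits become the linear and gap constraints.

Conversely, given a solution of the program, take these voltages with $S_m=\varepsilon x_m+\mathrm i\kappa(\varepsilon x_m)$. The bounds $2\varepsilon H^3$ hold because $|x_m|\le H$ and the core weights at each bus sum to at most $H^2$. All other limits hold by the calculations above. ∎

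### B. Shape and Complexity of the Region

A *cell* of the $K$-grid is a cube $(\gamma+[0,1]^d)/K$ with $\gamma\in\{0,\dots,K-1\}^d$. Put $\operatorname{code}(\gamma)=\sum_iK^{i-1}\gamma_i$.

**Theorem 1.** Under Assumption 1, for all $d$ and $K$, every nonempty union of cells is exactly the dispatchable region of a $\rho$-network of type $z$. The upper limit $2-\rho$, if imposed, is never active.

*Proof.* A tree program can exclude an open interval $(\alpha,\beta)$ for a variable $x$. Add a variable $x'$ with $2x-(\beta-\alpha)x'=\alpha+\beta$ and $|x'|\ge1$. Repeating this, and bounding $x$, restricts $x$ to any given finite set.

Restrict $x_1,\dots,x_d$ to $\{0,\dots,K-1\}$, and restrict $x_0$ to the codes of the chosen cells. Impose
$$x_0=\sum_iK^{i-1}x_i,\qquad -1/K\le x_i/K-u_i\le0 .$$
The incidence graph is a tree, and the program is solvable exactly on the chosen cells. Apply Lemma 2. ∎

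These regions are therefore dense among all nonempty compact subsets of $[0,1]^d$ in the Hausdorff metric. They can have any number of components and holes. If the mutual impedances of the same network are set to zero, its region is convex by Proposition 1.

For example, take many isolated small cells in the square, including the four corner cells. Then $\mathcal U$ has arbitrarily small area while $\mathcal U'=[0,1]^2$. Every convex inner approximation also covers an arbitrarily small fraction of $\mathcal U$.

*Remark.* The shapes do not depend on limits holding with equality. Loosen every limit by the same amount. The feasible sets are compact and decrease to the original one as this amount tends to zero. A small enough amount makes every point of the chosen cells strictly feasible and keeps $\mathcal U$ arbitrarily close to their union.

**Corollary 1.** Under Assumption 1, the following hold for $\rho$-networks of type $z$.

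(a) For $d=1$, distinguishing $\mathcal U=[0,1]$ from $\mathcal U=\varnothing$ is strongly NP-hard.

(b) With $d$ part of the input, deciding whether $[0,1]^d\subseteq\mathcal U$ is $\Pi_2^p$-hard.

*Proof.* (a) Scale a Subset Sum instance [20] so that its items and target are dyadic fractions in $(0,1)$. A chain $y_0=0$, $y_{l+1}=y_l/2+e_l$, with constants $e_l\in\{0,2\}$, fixes a variable at any dyadic number in $[0,4)$.

Write an item as $2^{-l}w$ with $w\in[2,4)$, and generate $w$ by such a chain. The constraints $x+x'=w$ and $x,x'\in[0,4]\setminus(0,2)$ give $x\in\{0,w\}$. Halve $x$ through $l$ further variables. Equate the sum of the results to the target, which is also generated by a chain. To include $u_1$, add $-1\le y_0-u_1\le0$ for one initial variable $y_0$.

This tree program has polynomial size, and its data come from a fixed finite set. By Lemma 2, all network data are ratios of polynomially bounded integers.

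(b) Given positive integers $w_i,w'_j,B$, it is $\Pi_2^p$-complete to decide whether every $x\in\{0,1\}^d$ admits $y\in\{0,1\}^n$ with $w\cdot x+w'\cdot y=B$ [21]. Impose this equation on binary variables, together with $-1/2\le x_i/2-u_i\le0$. The region is the union of the cells whose $x$ admits a $y$. It is the whole cube exactly for yes-instances. ∎

## IV. Networks With Load Over-Satisfaction

Under Condition S, surplus renewable power can be consumed where it is produced. Hence $\mathcal U$ is an *upper set*: if $u\in\mathcal U$ and $u\le u'\le\mathbf 1$, then $u'\in\mathcal U$. We show that, up to approximation, this is the only restriction on its shape.

### A. Preliminaries

**Assumption 2.**

(i) Every column sum of $Z$ has positive real and imaginary parts.

(ii) The only $V$ with $|V|=\mathbf 1$ and $\ell(V,\mathbf 1)\ge0$ is $V=\mathbf 1$.

Part (i) says that a small load lowers the sum of the three voltage magnitudes. Part (ii) says that no nonzero load leaves all three magnitudes unchanged. The *strong form* of (ii) has $|V|\ge\mathbf 1$ in place of $|V|=\mathbf 1$.

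**Proposition 2.** Assumption 2 holds in each of the following cases.

(a) $\min(R^{\psi\psi},X^{\psi\psi})>\sum_{\phi\ne\psi}|z^{\phi\psi}|$ for every $\psi$. The strong form then holds too.

(b) The line is transposed, with positive- and zero-sequence impedances $z_1,z_0$, and $\gamma_0:=1-z_1/z_0$ satisfies $|\gamma_0|<1$. The strong form holds if $|\gamma_0|<1/\sqrt2$.

*Proof.* Let $|V|\ge\mathbf 1$ and $\ell(V,\mathbf 1)\ge0$, and let $I=Z^{-1}(\mathbf 1-V)$.

(a) Part (i) is immediate. Project the equation $1=V^\phi+(ZI)^\phi$ on the direction of $V^\phi$ and sum over phases. This gives
$$0\ge\sum_\phi(1-|V^\phi|)\ge\sum_\psi\Big(\min(R^{\psi\psi},X^{\psi\psi})-\sum_{\phi\ne\psi}|z^{\phi\psi}|\Big)|I^\psi|.$$
Hence $I=0$.

(b) Each column sum equals $z_1$, whose real and imaginary parts are eigenvalues of $R$ and $X$. In unrotated coordinates,
$$V_{\rm ref}^\phi+g=V^\phi+z_1I^\phi,\qquad g=\frac{\gamma_0}3\sum_\psi V^\psi .$$
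The load is nonnegative, so $\operatorname{Re}(z_1I^\phi V^{\phi*})\ge0$. Thus
$$|V_{\rm ref}^\phi+g|^2\ge|V^\phi|^2+|z_1I^\phi|^2. \tag{4}$$
If $|V|=\mathbf 1$, then $|g|\le|\gamma_0|<1$. For the strong form, averaging (4) gives $|g|^2\le|\gamma_0|^2(1+|g|^2)$, so again $|g|<1$. Some phase has $\operatorname{Re}(gV_{\rm ref}^{\phi*})\le-|g|/2$. For that phase, (4) gives $1\le1-|g|+|g|^2$. Hence $g=0$, and (4) gives $I=0$. ∎

Define the total voltage drop $D(V)=\sum_\phi(1-|V^\phi|)$, a concave function of $V$.

**Lemma 3.** Under Assumption 2 there are $\delta_0,c_0>0$ with the following property. Suppose $\|U-\mathbf 1\|\le\delta_0$, $\||V|-\mathbf 1\|\le\delta_0$ and $\ell(V,U)\ge-\beta(1+\mathrm i)\mathbf 1$, where $0\le\beta\le\delta_0$. Then
$$c_0\|V-U\|\le D(V)-D(U)+O(\beta).$$

*Proof.* By (ii) and compactness, $V$ is as close to $\mathbf 1$ as we wish when $\delta_0$ is small. We have $U-V=Z(\ell/V)^*$, with entrywise division. Projecting each $U^\phi$ on the direction of $V^\phi$ gives
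$$D(V)-D(U)\ge\operatorname{Re}\sum_\psi\ell^{\psi*}\sum_\phi\frac{Z^{\phi\psi}V^{\phi*}}{|V^\phi|\,V^{\psi*}} .$$
The inner sums are close to the column sums of $Z$. By (i), the right side is at least a positive multiple of $\|\ell\|$, minus $O(\beta)$. Finally, $\|V-U\|=O(\|\ell\|)$. ∎

### B. Bits, Balance and Meters

Suppose Assumption 2 holds and $z$ is not diagonal. Name the phases so that $Z^{ab}\ne0$, and let $n=(1,-1,0)$.

The construction takes positive integers $w_m$, divided into nonempty groups $G_0,\dots,G_d$. Let $A_i$ be the sum of group $i$, and let $A=\sum_iA_i$. For a small rational $\delta>0$, independent of these integers, put
$$\theta=\frac{\delta}{1+\delta},\qquad \lambda=\theta\delta,\qquad \eta=\frac{\delta^7}{A^2}.$$
All injection limits below are upper limits, and all voltage magnitudes are at most $2$.

**Bits.** For each $w_m$, create a *bit bus* $m$ and a partner leaf $m'$, joined with weight $\eta^{-6}$. Bus $m$ will have one other line, of weight at most $1$. Let $S=(S^a,\eta^2,0)$, where $S^a$ has rational parts and $Z^{ab}S^a=-\eta^3+O(\eta^4)$. For a large constant $C_1$, impose
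$$\eta^6s_{m'}\le-S,\qquad \eta^6s_m\le S+C_1\eta^4(1+\mathrm i)\mathbf 1, \tag{5}$$
$$\eta^6\operatorname{Re}s_m^a\le\operatorname{Re}S^a-\frac{\eta^5}{1-\delta^2}+C_1\eta^6. \tag{6}$$
Require $|V_m^a|,|V_m^b|\in[1-\delta,1+\delta]$ and $|V_m^c|=1$. Keep the partner's magnitudes in $[1-2\delta,1+2\delta]$.

Constraint (6) leaves phase $a$ short of active power. The deficit must come from phase $b$ through the mutual impedance.

**Lemma 4.** At every feasible point there is a sign $\sigma_m\in\{\pm1\}$ with
$$\frac\delta2\,\big\||V_m|-\mathbf 1-\delta\sigma_mn\big\|\le D(V_m)+O(\eta). \tag{7}$$
Conversely, if $V_m=\mathbf 1\pm\delta n$, then some $V_{m'}$ satisfies all limits of the bit.

*Proof.* Let $I=Z^{-1}(V_m-V_{m'})$ and $L=(ZI)\circ I^*$. Then
$$\eta^6s_{m'}=-V_{m'}\circ I^*,\qquad \eta^6s_m=V_{m'}\circ I^*+L+O(\eta^6).$$
Adding the limits (5) gives $\operatorname{Re}\sum_\phi L^\phi\le O(\eta^4)$, so $I=O(\eta^2)$. The same limits then give $S\le V_{m'}\circ I^*\le S+O(\eta^4)$. Hence $I^*=S/V_m+O(\eta^4)$, and
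$$L^a=-\frac{\eta^5}{V_m^aV_m^{b*}}+O(\eta^6). \tag{8}$$
Together with (6), this yields $|V_m^a||V_m^b|\le1-\delta^2+O(\eta)$.

Write these two magnitudes as $1+\alpha$ and $1+\beta$, so that $D(V_m)=-\alpha-\beta$. The inequality becomes
$$\delta^2+\alpha\beta\le D(V_m)+O(\eta).$$
On $[-\delta,\delta]^2$, the left side is at least $\delta/2$ times the distance to $\{\pm(\delta,-\delta)\}$. This proves (7).

For the converse, the map $I\mapsto\big(S/(V_m-ZI)\big)^*$ is a contraction of the ball $\|I\|\le2\eta^2$. Its fixed point gives $V_{m'}\circ I^*=S$, $L=O(\eta^4)$ and (8), with constants independent of $C_1$. Thus (5) and (6) hold when $C_1$ is large. ∎

**Balance.** Add a bus $1$, group buses $g_0,\dots,g_d$, and *meter* leaves $r_1,\dots,r_d$. Join them as follows.

| Line | Weight |
|---|---|
| slack bus to bus $1$ | $1$ |
| bus $1$ to $g_i$ | $\delta A_i/A$ |
| $g_i$ to bit bus $m\in G_i$ | $\delta^2w_m/A$ |
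| $g_i$ to $r_i$, for $i\ge1$ | $\eta\delta/A$ |

Impose $|V_1|=\mathbf 1$ and $s_1\le0$. At $g_i$, keep the magnitudes in $[1-\delta,1+\delta]$ and impose $s_{g_i}\le C_2\eta T_{g_i}(1+\mathrm i)\mathbf 1$, for a large constant $C_2$. For a sign vector $\sigma$, put $x_i=\sum_{m\in G_i}w_m\sigma_m/A_i$.

**Lemma 5.** At every feasible point, the signs of Lemma 4 satisfy $\sum_mw_m\sigma_m=0$, and
$$V_{g_i}=\mathbf 1+O(\delta),\qquad |V_{g_i}|\le\mathbf 1+\lambda x_in+O(\delta^4/A). \tag{9}$$
Conversely, if $\sum_mw_m\sigma_m=0$, then
$$V_1=\mathbf 1,\qquad V_{g_i}=\mathbf 1+\lambda x_in,\qquad V_m=\mathbf 1+\delta\sigma_mn$$
satisfy the limits at bus $1$ and the group buses, for any meter voltages of magnitude at most $2$.

*Proof.* The neighbor averages are
$$U_1=(1-\theta)\mathbf 1+\theta\sum_i\frac{A_i}AV_{g_i},\qquad U_{g_i}=(1-\theta)V_1+\theta\sum_{m\in G_i}\frac{w_m}{A_i}V_m+O(\eta). \tag{10}$$
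The converse follows by substitution in (2).

At a feasible point, $U_1=\mathbf 1+O(\delta)$. Lemma 3 gives $V_1=\mathbf 1+O(\delta)$. It then applies at each $g_i$ and gives the first part of (9).

Put $e_j=\|V_j-U_j\|$. By Lemma 3, the concavity of $D$ and $D(V_1)=0$,
$$c_0e_1\le-\theta\sum_i\frac{A_i}AD(V_{g_i}),\qquad c_0e_{g_i}\le D(V_{g_i})-\theta\sum_{m\in G_i}\frac{w_m}{A_i}D(V_m)+O(\eta).$$
Combining these inequalities gives
$$c_0e_1+c_0\theta\sum_i\frac{A_i}Ae_{g_i}+\theta^2\sum_m\frac{w_m}AD(V_m)\le O(\eta).$$
Substitute (7). All terms on the left become nonnegative, so $e_1$, $e_{g_i}$ and $\||V_m|-\mathbf 1-\delta\sigma_mn\|$ are all $O(A\eta/\delta^3)=O(\delta^4/A)$.

The triangle inequality in (10) now gives the second part of (9), and then
$$\mathbf 1=|V_1|\le\mathbf 1+\frac{\theta\lambda}A\Big(\sum_mw_m\sigma_m\Big)n+O(\delta^4/A).$$
Since $n$ has entries of both signs, the integer $\sum_mw_m\sigma_m$ is $O(\delta)$. It is therefore zero. ∎

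**Meters.** Each meter compares one renewable output with one number $x_i$.

**Lemma 6.** Let $\varepsilon\in(0,1)$, and let $\delta$ be small in terms of $z$ and $\varepsilon$. The meters can be given limits, and renewable injections equal to a common positive multiple of $u_i$, with the following properties.

(a) Every feasible point has $u_i\ge(1+x_i)/2-\varepsilon$.

(b) If $V_{g_i}=\mathbf 1+\lambda x_in$ and $u_i\ge(1+x_i)/2$, then the limits at $r_i$ can be met.

*Proof.* Let $M\ell=\operatorname{Re}(Z\ell^*)$ be the linearized voltage drop, and consider the polyhedral cone
$$\mathcal K=\{M\ell+v:\ \ell\in\mathbb C^3,\ v\in\mathbb R^3,\ \ell\ge0,\ v\ge0\}.$$
It is full-dimensional. By Assumption 2(i), each of its nine generators has a positive coordinate sum. So $\mathcal K$ is pointed, and its facet normals span $\mathbb R^3$.

Choose an inward facet normal $\nu$ with $\nu\cdot n=-1$, replacing $n$ by $-n$ throughout if necessary. Then $\nu\ge0$, and $\nu\cdot M\ell\ge0$ for $\ell\ge0$. The matrix $\operatorname{Re}Z$ is nonsingular, so some coordinate vector $e\in\mathbb R^3$ has $\mu:=\nu\cdot Me>0$.

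Take $y_0$ in the relative interior of the facet. After scaling $y_0$ up, we have $y_0+y\in\mathcal K$ whenever $\nu\cdot y\ge0$ and $y$ lies in a prescribed bounded set. The vectors $y$ used below are bounded in terms of $z$ alone.

Let $f=(2u_i-1+\varepsilon)/\mu$. At the meter impose
$$\mathbf 1-\lambda y_0\le|V_{r_i}|\le(1+\delta)\mathbf 1,\qquad \ell:=\ell(V_{r_i},V_{g_i})\ge-\lambda fe .$$
By (2), the last inequality is an upper injection limit together with the renewable injection $(2\lambda T_{r_i}/\mu)u_i$.

(a) Lemma 3 and (9) give $\|V_{r_i}-V_{g_i}\|=O(\lambda)$, so $\ell=O(\lambda)$. Both voltages are $\mathbf 1+O(\delta)$, and hence
$$|V_{r_i}|=|V_{g_i}|-M\ell+O(\delta\lambda).$$
With (9), this gives $-\lambda y_0\le\lambda x_in-M\ell+O(\delta\lambda)$. Taking the inner product with $\nu$ yields $0\le-x_i+2u_i-1+\varepsilon+O(\delta)$, which proves (a).

(b) Let $q=M((1+\mathrm i)\mathbf 1)+\mathbf 1$ and $\varepsilon'=\varepsilon/(\nu\cdot q)$. The vector $y=x_in+fMe-\varepsilon'q$ has $\nu\cdot y\ge0$. Thus $y_0+y=M\ell'+v$ with $\ell',v\ge0$. These are bounded because the generators have positive coordinate sums. Set
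$$\ell_0=\lambda\big(\ell'+\varepsilon'(1+\mathrm i)\mathbf 1-fe\big),\qquad V_{r_i}=V_{g_i}-Z\ell_0^*.$$
Then $\ell=\ell_0+O(\lambda^2)$ and $|V_{r_i}|=\mathbf 1+\lambda(v-y_0+\varepsilon'\mathbf 1)+O(\lambda^2)$. The margins $\lambda\varepsilon'$ absorb the errors. ∎

### C. Proof of the Dichotomy

**Theorem 2.** Let $z$ satisfy Assumption 2, and consider networks of type $z$ under Condition S. If $z$ is diagonal, then $\mathcal U=\mathcal U'$ for all of them. Otherwise:

(a) For every nonempty upper set $\mathcal S\subseteq[0,1]^d$ and every $\varepsilon>0$, some network has
$$\mathcal S\subseteq\mathcal U\subseteq\{u:\operatorname{dist}(u,\mathcal S)\le2\varepsilon\}.$$

(b) For $d=1$, distinguishing $\mathcal U=[0,1]$ from $\mathcal U=\varnothing$ is NP-hard.

In particular, the relaxation is exact for all these networks if and only if $z$ is diagonal.

*Proof.* The diagonal case is Proposition 1.

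(a) We may assume $\varepsilon<1$. Choose $K=2^k$ with $1/(K-1)\le\varepsilon$, and let $\Gamma=\{\lfloor(K-1)u\rfloor:u\in\mathcal S\}$. Call a bit *on* if $\sigma_m=1$.

For $i\ge1$, let $G_i$ have the weights $K^{i-1}2^j$, $0\le j<k$. Its on-bits have total weight $K^{i-1}\gamma_i$ for an integer $\gamma_i\in\{0,\dots,K-1\}$, and $(1+x_i)/2=\gamma_i/(K-1)$. Let $G_0$ have one bit of weight $3K^d-\operatorname{code}(\gamma')$ for each $\gamma'\in\Gamma$.

The on-bits have total weight $3K^d$ exactly when one bit of $G_0$ is on and its label is $\gamma$. In terms of signs, this equation reads $\sum_mw_m\sigma_m=B$, where $B=6K^d-\sum_mw_m$. If $B\ne0$, add to $G_0$ a bit of weight $|B|$ whose voltage limits fix its sign at $-\operatorname{sgn}B$. The balance equation of Lemma 5 is then solvable exactly for $\gamma\in\Gamma$.

Rescale the network so that the renewable injections equal $u$. By Lemmas 4–6, $u$ is dispatchable if $u\ge\gamma/(K-1)$ for some $\gamma\in\Gamma$. It is dispatchable only if $u\ge\gamma/(K-1)-\varepsilon\mathbf 1$ for some $\gamma\in\Gamma$. Since $\mathcal S$ is an upper set, both inclusions follow.

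(b) Put the integers of a Partition instance [20] in one group, fix $\delta$, and omit the meters. By Lemmas 4 and 5, the network is feasible exactly for yes-instances. Its data are rational and have polynomial bit length. Place the renewable on a separate leaf of the slack bus, where it can always be consumed locally. ∎

*Remark.* Every dispatch constructed above has all voltage phasors within $O(\delta)$ of their balanced nominal values. Parts (a) and (b) therefore remain true under any fixed positive limits on angle differences or voltage unbalance.

### D. Both Conditions Together

**Assumption 3.** Assumption 1 and the strong form of Assumption 2(ii) hold. The entry $Z^{ca}$ has negative real and imaginary parts. For the positive vector $\nu$, unique up to scale, with $\nu^{\sf T}Z^{\cdot a}=0$, both $\nu^{\sf T}Z^{\cdot b}$ and $\nu^{\sf T}Z^{\cdot c}$ have positive real and imaginary parts.

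This holds, for example, if all self impedances equal $\zeta$ with $60^\circ<\arg\zeta<90^\circ$, and all mutual impedances equal $\beta\zeta$ with $\beta>0$ small. In that case $\nu=(\beta,1,1)$.

**Theorem 3.** Under Assumption 3, feasibility is NP-hard for networks of type $z$ that satisfy both Conditions V and S. The limits can be fixed algebraic numbers, with only the rational line weights as input. Moreover, one such network with three buses is infeasible although its SDP relaxation is feasible.

*Proof.* For $S=P+\mathrm iQ$ and a small rational $\varepsilon>0$, consider the lens and the open disc
$$\Lambda=\{S:S\ge z^{aa}|S|^2\},\qquad \Delta=\{S:|1-Z^{ca}S^*|<1+\varepsilon\}.$$
The lens is convex and lies in the first quadrant. Its two boundary arcs leave the origin along the axes. They cross the boundary of $\Delta$ at algebraic points $S',S''=O(\varepsilon)$. The chord $S'S''$ has a normal $\pi$ with positive entries, because its normal direction tends to that of $-Z^{ca}$ as $\varepsilon\to0$.

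The part of $\Lambda$ on the origin's side of the chord is the convex hull of the two short arcs. These arcs lie in $\Delta$ except for $S'$ and $S''$. Since a disc is strictly convex,
$$\pi\cdot S\ge\pi\cdot S'\quad\text{on }\Lambda\setminus\Delta,\quad\text{with equality only at }S',S''. \tag{11}$$

Take a Partition instance $w_m$ with sum $A$. Join a hub $h$ to the slack bus with weight $1$, and to leaves $m$ with weights $\tau w_m/A$, where $\tau$ is a small rational. Impose
$$|V_h|\ge\mathbf 1,\qquad s_h\le\big(\tau(S'+S'')/2,\ 0,\ 0\big),$$
$$|V_m|\ge(1-\sqrt\varepsilon,\ 1-\sqrt\varepsilon,\ 1+\varepsilon),\qquad s_m\le0 .$$

Consider a feasible point. Whenever $\operatorname{Re}\sum_\phi\ell^\phi(V,U)\ge-1$, positive definiteness gives $\|V\|=O(1+\|U\|)$. Applying this at the leaves and the hub bounds all voltages for small $\tau$. So $U_h=\mathbf 1+O(\tau)$. By the strong form of (ii) and compactness, first $V_h$ and then every $V_m$ is arbitrarily close to $\mathbf 1$ when $\tau$ and $\varepsilon$ are small. This holds uniformly in the instance.

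Now $V_h-\mathbf 1=Z\sum_{j\ge1}J_j$. Let $\eta=\|V_h-\mathbf 1\|$, and let $\Sigma$ be the sum of the moduli of all injections on phases $b$ and $c$. These injections are nonpositive, so Assumption 3 gives
$$-O(\eta^2)\le\operatorname{Re}\nu^{\sf T}(V_h-\mathbf 1)\le-c_1\Sigma$$
for some $c_1>0$. Thus $\Sigma=O(\eta^2)$, and Lemma 1 gives $\eta=O(\eta^2)$. Hence $\eta=\Sigma=0$.

It follows that $V_m=\mathbf 1-Z^{\cdot a}S_m^*$, and the leaf limits give $S_m\in\Lambda\setminus\Delta$. The hub limit is
$$\sum_m\frac{w_m}AS_m\le\frac{S'+S''}2 .$$
By (11) and $\pi>0$, equality holds and every $S_m$ is $S'$ or $S''$. This is a partition. Conversely, a partition gives a feasible point by the same formulas.

With a single leaf there is no partition. However, the average of the two matrices $VV^{\sf H}$ for $S'$ and $S''$ satisfies every relaxed constraint. ∎

## V. Numerical Example

The assumptions can be checked by direct arithmetic. Configuration 1 of the IEEE 123-bus feeder [22] has, in ohms per mile,
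$$z=\begin{bmatrix}0.4576+1.0780\mathrm i&0.1560+0.5017\mathrm i&0.1535+0.3849\mathrm i\\0.1560+0.5017\mathrm i&0.4666+1.0482\mathrm i&0.1580+0.4236\mathrm i\\0.1535+0.3849\mathrm i&0.1580+0.4236\mathrm i&0.4615+1.0651\mathrm i\end{bmatrix}.$$
The entries $Z^{aa},Z^{ba},Z^{ca}$ have angles of about $67^\circ$, $-47^\circ$ and $188^\circ$. Each mutual impedance is smaller than half of each self impedance. Assumption 1 therefore holds, and Theorem 1 applies with the voltage band $[0.95,1.05]$.

The transposed version of this line has $z_1\approx0.306+0.627\mathrm i$ and $z_0\approx0.774+1.937\mathrm i$, so $|\gamma_0|\approx0.667<1/\sqrt2$. It also has $Z^{ca}\approx-0.456-0.083\mathrm i$ and
$$\nu\approx(1,\ 2.40,\ 2.59),\qquad \nu^{\sf T}Z\approx(0,\ 1.43+1.55\mathrm i,\ 0.40+2.20\mathrm i).$$
All three theorems apply to the transposed line.

## VI. Conclusion

Radial topology does not make the dispatchable region convex once the phases are coupled, even under the conditions that suffice for one phase. Without upper voltage limits, the region can be any finite union of grid cubes. Under load over-satisfaction and Assumption 2, the relaxation is always exact precisely when there is no coupling. Unless P = NP, no other polynomial-time method restores either guarantee.

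These are worst-case results, and the constructions use widely varying line lengths. They are consistent with the exactness observed on test feeders [11]. They are also consistent with approximation schemes that permit small constraint violations [23]. They show that a three-phase guarantee needs further information about the instance, beyond weak coupling and nearly balanced voltages.

It remains open to classify all line types when Conditions V and S hold together.
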